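# THE STATISTICAL PRICE OF A GLOBAL FRAME: WHEN DOES PARALLEL TRANSPORT IMPROVE THE RATE OF KERNEL AVERAGING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noisy vectors on a manifold can be smoothed by transporting them to each target, or by writing them in one global frame and smoothing the coordinates. On a nontrivial bundle every frame has singularities. We determine what these singularities cost when the frame is chosen optimally.

We consider $C^2$ fields on a closed $d$-manifold, with uniform design, Gaussian noise and integrated squared error. The estimators perform one Gaussian kernel average with a common bandwidth. Transport attains the minimax rate $n^{-4/(d+4)}$. Its competitor may use any measurable frame that does not depend on the responses, however ill-conditioned, followed by any nonlinear pointwise readout.

For bundles of rank at least three, the best competitor has rate $n^{-2/(d+2)}$ if the bundle is not orientable. It loses a factor of exact order $(\log n)^{d/(d+4)}$ if the bundle is orientable but not spin, and it attains the minimax rate if the bundle is spin. **In this setting, transport has a better rate than every frame if and only if the bundle is not spin.** We also settle ranks one and two, and find the exact rate of averaging in orthonormal frames with any number of channels. On the two-sphere, transport, the best frame and the best orthonormal frame have rates $n^{-2/3}$, $n^{-2/3}(\log n)^{1/3}$ and $n^{-1/2}$.

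## 1 INTRODUCTION

Anonymous (2027) asks when parallel transport lowers statistical risk. That paper answers locally, with an exact mean-squared-error identity that compares transport with a given reference rule at one point. It also observes that a continuous global frame exists only on a trivial bundle, and notes that this observation supplies no quantitative law for the error of a frame. Two questions remain. How does transport compare with the *best* frame? Can its advantage exceed a constant factor?

Formally, we observe noisy values $y_i\in\mathcal E_{b_i}$ of a section of a rank-$r$ bundle $\mathcal E\to\mathcal M$. Given scalar weights $W_i(x)$, we compare

$$\hat V_{\rm tr}(x)=\sum_i W_i(x)\,P_{x\leftarrow b_i}y_i\qquad\text{with}\qquad \hat V(x)=\Psi\Big(x,\ \sum_i W_i(x)\,A(b_i)y_i\Big).\tag{1}$$

Here $P$ is parallel transport, the linear maps $A(b):\mathcal E_b\to\mathbb R^m$ encode vectors in $m$ channels, and $\Psi$ is a readout. A global frame is the case $m=r$.

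**Motivation.** Transport needs a linear map for every pair of locations. A frame needs one map per location, after which scalar smoothing does the rest. Latitude–longitude pipelines have this form, and bundle neural networks use a similar factorization for speed (Bamberger et al., 2025). Showing that one frame fails near its poles says little about this design. Another frame could move the singularities or shrink near them, and the readout could correct the remaining distortion. A lower bound has to survive all such repairs.

**Contributions.** All results concern the $C^2$ regression model and the weights of Section 2.

**(1) The exact rate of the best frame** (Thm. 1). For Gaussian weights we determine it on every bundle over every closed connected manifold. It depends only on the restriction of the bundle to the 2-skeleton. A flat bundle can force a polynomial loss, while $TS^4$, which has no continuous nowhere-vanishing section, forces none.

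**(2) The exact rate of orthonormal averaging** (Thm. 2), for every number of channels and for Gaussian or disc weights. It depends only on the 4-skeleton.

**(3) Two spare channels remove the loss** (Prop. 2). With $r+2$ channels the minimax rate is attainable in every dimension.

**(4) A lower-bound method that assumes no regularity of the frame** (Section 4). The bias of any frame controls a Ginzburg–Landau energy whose core size is the *square* of the bandwidth.

**Organization.** Section 3 states the results, Section 4 gives the lemmas behind the lower bounds, and Section 5 works out examples. Related work is in Section 6. Appendices A–D contain the proofs.

## 2 SETUP AND ESTIMATOR CLASSES

**Geometry and data.** Let $\mathcal M$ be a closed connected smooth Riemannian manifold of dimension $d\ge1$, with distance $d_{\mathcal M}$ and normalized volume $\mu$. Let $\mathcal E$ be a smooth real vector bundle of rank $r\geq 1$, with a fibre metric and a metric connection $\nabla$. We observe $n$ independent pairs

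$$b_i\sim\mu,\qquad y_i=V(b_i)+\xi_i,\qquad \xi_i\mid b_i\sim N(0,\sigma^2I_{\mathcal E_{b_i}}),$$

where $\sigma>0$. For fixed $L>0$, the field $V$ belongs to the class $\mathcal F$ of $C^2$ sections with $|V|,|\nabla V|,|\nabla^2V|\le L$. The risk of an estimator is

$$R(\hat V)=\sup_{V\in\mathcal F}\mathbb E\int|\hat V-V|^2d\mu.$$

Constants $c,C>0$, and those implicit in $\asymp$, depend only on the model, the number of channels and the function $\varphi$ below. Rates refer to $n\to\infty$.

**Weights.** Fix a smooth function $\varphi$ on $\mathcal M\times\mathcal M$ with $c\,d_{\mathcal M}^2\le\varphi\le C\,d_{\mathcal M}^2$. The *Gaussian weights* of bandwidth $h>0$ are

$$w(x,y)=e^{-\varphi(x,y)/h^2},\qquad W_i(x)=\frac{w(x,b_i)}{\sum_jw(x,b_j)}.$$

They include the Gaussian kernel of any smooth Euclidean embedding, and in particular the von Mises–Fisher kernel on a sphere. *Disc weights* use $w(x,y)=\mathbf 1\{d_{\mathcal M}(x,y)\le h\}$, with all $W_i(x)=0$ if the disc is empty. Transport follows a measurable choice of minimizing geodesics.

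**Definition 1** (Channel estimators). Let $m\ge r$. An *$m$-channel estimator* is the second estimator in (1), with $A$ and $\Psi$ measurable and $\Psi(x,\cdot)$ taking values in $\mathcal E_x$. The triple $(h,A,\Psi)$ may depend on the model, on $n$ and on the design $(b_i)$, but not on the responses. The estimator is *orthonormal* if every $A(x)$ is an isometric embedding and $\Psi(x,z)=A(x)^\top z$. We write $R_n^{(m)}$ and $R_n^{(m),\rm orth}$ for the infimum of the risk over these two classes.

In the first class, $A$ need not be continuous, bounded or invertible. Ambient averaging followed by projection belongs to the second class.

**The obstruction degree.** Fix a smooth triangulation of $\mathcal M$, with $j$-skeleton $\mathcal M^{(j)}$. Define

$$k_m=\min\{j:\ \mathcal E|_{\mathcal M^{(j)}}\text{ has no continuous fibrewise injective linear map to }\mathbb R^m\},$$

with $\min\emptyset=\infty$. By cellular approximation, $k_m$ does not depend on the triangulation. We use the following facts from obstruction theory (Steenrod, 1951; Lawson & Michelsohn, 1989).

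- $k_r=1$ if and only if $\mathcal E$ is not orientable.
- If $r\le2$, then $k_r\le 2$ unless $\mathcal E$ is trivial.
- If $r\ge3$, then $k_r\ge3$ if and only if $\mathcal E$ is *spin*, that is, its Stiefel–Whitney classes $w_1,w_2$ vanish.
- $k_r\ne3$, because $\pi_2(SO(r))=0$.
- If $r\ge5$, then $k_r\ge5$ if and only if $\mathcal E$ is *string*, that is, it has a spin structure whose class $\frac12p_1$ vanishes.

## 3 EXACT RATES

Write

$$\rho_n=n^{-4/(d+4)},\qquad \rho_n^{+}=\rho_n\,(\log n)^{d/(d+4)}.$$

The benchmark is the classical rate (Stone, 1982).

**Proposition 1** (Transport is rate optimal). *The infimum of $R$ over all estimators is of order $\rho_n$. With Gaussian or disc weights and $h=n^{-1/(d+4)}$, the estimator $\hat V_{\rm tr}$ attains this order.*

**Theorem 1** (The best frame). *For Gaussian weights,*

$$R_n^{(r)}\asymp\begin{cases}n^{-2/(d+2)},&k_r=1,\\ \rho_n^+,&k_r=2,\\ \rho_n,&k_r\ge3.\end{cases}$$

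*Linear readouts and encoders that do not depend on the design attain these rates.*

**Theorem 2** (The best orthonormal encoding). *For Gaussian or disc weights and every $m\ge r$,*

$$R_n^{(m),\rm orth}\asymp\begin{cases}n^{-k_m/(d+k_m)},&k_m\le3,\\ \rho_n^+,&k_m=4,\\ \rho_n,&k_m\ge5.\end{cases}$$

The facts listed in Section 2 turn these rates into a criterion.

**Corollary 1** (When transport improves the rate). *For Gaussian weights, $R_n^{(r)}/\rho_n$ either stays bounded or tends to infinity. For $r\ge3$ it tends to infinity exactly when $\mathcal E$ is not spin. For $r\le2$ it does so exactly when $\mathcal E$ is nontrivial. For $r\ge5$, the ratio $R_n^{(r),\rm orth}/\rho_n$ tends to infinity exactly when $\mathcal E$ is not string.*

Table 1: Orders of the risk for Gaussian weights and $m=r$. The names in the first column apply for $r\ge5$. The rates apply for every rank.

| Bundle | $k_r$ | Best orthonormal frame | Best frame and readout | Transport |
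|---|---|---|---|---|
| Not orientable | 1 | $n^{-1/(d+1)}$ | $n^{-2/(d+2)}$ | $\rho_n$ |
| Orientable, not spin | 2 | $n^{-2/(d+2)}$ | $\rho_n^+$ | $\rho_n$ |
| Spin, not string | 4 | $\rho_n^+$ | $\rho_n$ | $\rho_n$ |
| String | $\ge5$ | $\rho_n$ | $\rho_n$ | $\rho_n$ |

**Proposition 2** (Spare channels). *For Gaussian or disc weights and every bundle, $R_n^{(r+1)}\le C\rho_n^+$ and $R_n^{(r+2)}\asymp\rho_n$.*

**Scope of the lower bounds.** They concern one aggregation step with a common bandwidth. They do not cover bandwidths that adapt to the singularities, signed higher-order kernels, frames computed from the responses, or multilayer networks. Theorem 1 uses the Gaussian form of the weights, and we do not claim it for disc weights. We also do not determine whether the logarithm in Proposition 2 is ever necessary.

## 4 WHY NO FRAME DOES BETTER

**Conventions.** Embed $\mathcal E$ smoothly and isometrically in $\mathcal M\times\mathbb R^N$, and let $\Pi(x)$ be the orthogonal projection onto $\mathcal E_x$. Sections become $\mathbb R^N$-valued functions, and their covariant and ordinary $C^2$ norms are equivalent. A map $\mathcal E_x\to\mathbb R^m$ becomes an $m\times N$ matrix $X=X\Pi(x)$. We write $|X|$ for its Hilbert–Schmidt norm and $s(X)$ for its $r$-th singular value. For $0<\varepsilon\le1$, put

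$$\omega_{k,p}(\varepsilon)=\begin{cases}\varepsilon^k,&k<p,\\ \varepsilon^p\log(2/\varepsilon),&k=p,\\ \varepsilon^p,&k>p.\end{cases}$$

**Reduction to linear readouts.** Let $(f_j)$ be an orthonormal basis of the Sobolev space $H^q(\mathcal M;\mathbb R^N)$ consisting of Laplace eigenfunctions. By Weyl's law and Sobolev embedding, we can fix the integer $q$ so large that $\sum_j\|f_j\|_{C^2}<\infty$. Given a design, matrices $A_i=A(b_i)$ and a linear readout $B(x):\mathbb R^m\to\mathcal E_x$, set

$$T_i(x)=W_i(x)B(x)A_i,\qquad \Lambda_xf=\sum_iT_i(x)f(b_i)-\Pi(x)f(x).$$

We measure bias and variance by

$$e(x)^2=\sum_j|\Lambda_xf_j|^2,\qquad \mathcal B=\int e^2\,d\mu,\qquad \mathcal V=\int\sum_i|T_i|^2\,d\mu.$$

Cauchy–Schwarz gives $|\Lambda_xf|\le e(x)\|f\|_{H^q}$. Hence, for every smooth scalar function $g$,

$$\Big|\sum_iT_i(x)g(b_i)-g(x)\Pi(x)\Big|\le C\,e(x)\,\|g\|_{C^q}.\tag{2}$$

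**Lemma 1** (Linearization). *For every $m$-channel estimator there is a linear readout $B$, with the same $h$ and $A$, such that $\mathbb E(\mathcal B+\mathcal V)\le C\,R(\hat V)$. For an orthonormal estimator one can take $B=A^\top$.*

**Topology forces energy.** The next lemma is the only topological input to the lower bounds.

**Lemma 2** (Energy of an approximate frame). *Let $p\in\{2,4\}$, $k=k_m\le p$, $0<\varepsilon\le1$ and $\beta>0$. Let $u=u\Pi$ be a Lipschitz field of $m\times N$ matrices with $|u|\le\sqrt r$. Suppose*

$$\mu\{s(u)<\tfrac12\}\le\beta,\qquad \int|du|^p\,d\mu\le C_0(1+\beta\varepsilon^{-p}).$$

*Then $\beta\ge c\,\omega_{k,p}(\varepsilon)$, where $c$ also depends on $C_0$.*

**Small bias forces a regular frame.** Moving the target by a distance $h^2$ multiplies the Gaussian weights by a function of $b_i$ whose derivatives are bounded uniformly in $h$. By (2), an estimator that is accurate at $x$ handles this function correctly. Accuracy at the single point $x$ therefore makes the smoothed frame invertible on a ball of radius $ch^2$, and bounds its logarithmic derivative there by $C(1+e(x)/h^2)$. This leads to Lemma 2 with $p=2$ and $\varepsilon=h^2$.

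**Lemma 3** (Bias of an arbitrary frame). *Let $m=r$ and $k_r\le2$, and use Gaussian weights. For every design and all $h,A,B$,*

$$\mathcal B\ge c\,\omega_{k_r,2}(h^2\wedge1).$$

An orthonormal estimator has a further source of bias: an average of unequal isometries is a contraction. This effect is quadratic in the derivative of the frame, so it leads to $p=4$ and $\varepsilon\asymp h$.

Let $h_n=n^{-1/(d+1)}$. Call a design *regular* if every ball of radius $t\in[h_n,1]$ contains between $cnt^d$ and $Cnt^d$ design points.

**Lemma 4** (Bias of an orthonormal encoding). *Let $k_m\le4$, and use Gaussian or disc weights. For a regular design, $h\ge2h_n$, isometric $A$, $B=A^\top$ and large $n$,*

$$\mathcal B\ge c\,\omega_{k_m,4}(h\wedge1).$$

**An encoder cannot widen the window.** An unbounded encoder reweights the observations, so it might conceivably combine the bias of a small bandwidth with the variance of a large one. The last lemma excludes this. Let $\mathcal N(t)$ be the largest number of design points in a closed ball of radius $t$.

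**Lemma 5** (Variance). *Use Gaussian or disc weights and any $m\geq r$. For every design and all $h,A,B$, if $\mathcal B\le c$ then $\mathcal V\ge c/\mathcal N(Ch)$.*

Balancing these bias bounds against the variance $1/(nh^d)$ gives the rates in Theorems 1 and 2.

## 5 WORKED EXAMPLES

Table 2: Orders of the risk for Gaussian weights and $m=r$.

| Bundle | $k_r$ | Best orthonormal frame | Best frame and readout | Transport |
|---|---|---|---|---|
| Möbius line bundle on $S^1$ | 1 | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-4/5}$ |
| Tangent bundle of a flat Klein bottle | 1 | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-2/3}$ |
| $TS^2$ | 2 | $n^{-1/2}$ | $n^{-2/3}(\log n)^{1/3}$ | $n^{-2/3}$ |
| $T\mathbb{CP}^2$ | 2 | $n^{-1/3}$ | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}$ |
| $TS^4$ | 4 | $n^{-1/2}(\log n)^{1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $TS^6$ | 6 | $n^{-2/5}$ | $n^{-2/5}$ | $n^{-2/5}$ |

**Wind fields.** To match transport with $n$ observations on $S^2$, the best orthonormal frame needs order $n^{4/3}$ observations. The best general frame needs order $n\sqrt{\log n}$. One rate-optimal encoder is

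$$A(x)v=\big(\langle v,e_3\times x\rangle,\ \langle v,e_3\rangle\big).$$

It multiplies the east and north components by the cosine of latitude, a device used in spectral weather models since Robert (1966). The readout divides by that cosine, except on polar caps of radius about $h^2$, where it returns zero. Theorem 1 shows that no other frame or readout improves its rate under Gaussian averaging.

**Image subspaces.** Anonymous (2027) proposes the tautological bundle over a Grassmannian as a model for image features. Over the full real Grassmannian $\mathrm{Gr}(r,D)$, with $0<r<D$, this bundle is not orientable. Transport therefore beats every frame estimator of Definition 1 by a power of $n$.

**Curvature.** The first two rows of Table 2 have flat connections and a polynomial loss. The last row is curved and has no loss. For a fixed bundle, curvature affects only the constants in our comparison.

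## 6 RELATED WORK

The closest work is Anonymous (2027), whose comparison is local and concerns a given reference. Das & Snášel (2026) prove concentration and lower bounds for transported means in one fibre. Chang et al. (2026) obtain uniform rates and confidence tubes for transported kernel regression, and Singer & Wu (2012) relate such averages to the connection Laplacian. These works analyse transport itself, whereas our lower bounds concern its competitors.

Ballas et al. (2023) use obstruction theory to study continuous Parseval frames, and show that $d+r$ channels suffice on orientable bundles. Proposition 2 shows that $r+2$ suffice for the minimax rate. Dym et al. (2024) prove that continuous canonicalization can be impossible, and Sverdlov et al. (2026) relate discontinuities of canonicalizations to generalization bounds. We know of no earlier determination of the estimation rate of the best global frame.

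Several of our tools are borrowed. Logarithmic Ginzburg–Landau lower bounds go back to Sandier (1998) and Jerrard (1999); see Canevari & Orlandi (2020) for general targets and Ignat & Jerrard (2019) for surfaces. Lemma 2 is a version for frames without the sharp constant. Averaging over skeleta and retracting away from a dual skeleton are standard in the theory of Sobolev maps (White, 1988; Hang & Lin, 2003).

The exponential tilting in Lemma 3 also underlies Tweedie's formula (Efron, 2011). The estimate for polar factors used there is an infinitesimal form of bounds of Li (1997). Lemma 5 adapts volume sampling (Deshpande et al., 2006). Our readout for spin bundles is a matrix form of normalized convolution (Knutsson & Westin, 1993).

## 7 CONCLUSION

For Gaussian kernel averaging of $C^2$ fields with a common bandwidth, topology decides whether transport has a better rate than the best frame. Non-orientability costs a power of $n$, an obstruction of degree two costs a power of $\log n$, and higher obstructions cost at most a constant. Orthonormal averaging is sensitive up to degree four. The sharp constants, and the exact rate with one spare channel, remain open.

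# Appendix

## A LINEARIZATION AND THE ENERGY BOUND

### A.1 Proof of Lemma 1 (Linearization)

Let $\theta_j$ be independent with density $\cos^2(\pi\theta/2)$ on $[-1,1]$. This density is centred, vanishes at the endpoints and has Fisher information $\pi^2$. For a small constant $a>0$, the field $V=a\sum_j\theta_j\Pi f_j$ always lies in $\mathcal F$. The Bayes risk under this prior is therefore at most $R(\hat V)$.

Condition on the design and fix $x$. The message $Z=\sum_iW_i(x)A_iy_i$ and the target have the form

$$Z=K\theta+\zeta,\qquad V(x)=J\theta,\qquad \zeta\sim N(0,\Sigma),\quad \Sigma=\sigma^2\sum_iW_i(x)^2A_iA_i^\top,$$

with $\zeta$ independent of $\theta$. The columns of $K$ and $J$ are summable. The range of $K$ lies in that of $\Sigma$, so we may work in the latter and assume that $\Sigma$ is invertible. For any linear readout,

$$|BK-J|^2=a^2e(x)^2,\qquad \operatorname{tr}(B\Sigma B^\top)=\sigma^2\sum_i|T_i(x)|^2.\tag{3}$$

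For an orthonormal estimator, the claim now follows from the bias–variance decomposition.

For a general readout, put $\mathcal I=K^\top\Sigma^{-1}K+\pi^2I$, a bounded invertible operator on $\ell^2$. Let $v\in\mathcal E_x$, and let $g\ne0$ be a finitely supported sequence. The score of the joint law of $(\theta,Z)$ in direction $g$ has second moment $\langle g,\mathcal Ig\rangle$. By integration by parts, its product with $\langle v,\Psi(x,Z)-J\theta\rangle$ has expectation $\langle v,Jg\rangle$ whenever the mean squared error is finite. Cauchy–Schwarz gives the van Trees inequality (Gill & Levit, 1995),

$$\mathbb E\langle v,\Psi(x,Z)-J\theta\rangle^2\ge\frac{\langle v,Jg\rangle^2}{\langle g,\mathcal Ig\rangle}.$$

Take the supremum over $g$ and sum over an orthonormal basis of $\mathcal E_x$. With $B(x)=JK^\top(KK^\top+\pi^2\Sigma)^{-1}$, the Woodbury identity yields

$$\mathbb E|\Psi(x,Z)-V(x)|^2\ge\operatorname{tr}(J\mathcal I^{-1}J^\top)=\pi^{-2}|BK-J|^2+\operatorname{tr}(B\Sigma B^\top).$$

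This $B$ is measurable in $x$ and in the design. Apply (3) and integrate over both. ∎

### A.2 Proof of Lemma 2 (Energy of an approximate frame)

*Step 1: singular sets are large.* We claim that every continuous field $F=F\Pi$ of $m\times N$ matrices satisfies

$$\mu(\Omega_\delta)\ge c\,\delta^k\qquad(0<\delta\le1),\tag{4}$$

where $\Omega_\delta$ is the $\delta$-neighbourhood of $\{s(F)=0\}$.

Choose finitely many vector fields that span every tangent space. Compose their flows for times $t=(t_1,t_2,\dots)$ to obtain a diffeomorphism $\psi_t$. For $t$ in a small ball, $t\mapsto\psi_t(x)$ is a submersion for every $x$. Draw $t$ from a smooth density compactly supported in that ball. The law of $\psi_t(x)$ is then at most $C\mu$, uniformly in $x$, and the maps $\psi_t$ are uniformly Lipschitz.

Each $\psi_t$ is homotopic to the identity, so $\psi_t^*\mathcal E\cong\mathcal E$. By the definition of $k$, the field $F\circ\psi_t$ fails to be injective at some point of $\mathcal M^{(k)}$. That point lies in a closed $k$-simplex. Hence $\mathcal M^{(k)}\cap\psi_t^{-1}(\Omega_\delta)$ has $k$-dimensional measure at least $c\delta^k$. By Fubini's theorem, the expectation of this measure is at most $C\mu(\Omega_\delta)$. This proves (4).

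*Step 2: smoothing at every scale.* Let $H_\delta=e^{\delta^2\Delta}$ be the scalar heat semigroup, acting entrywise. For $\delta\le1$, the field $u_\delta=(H_\delta u)\Pi$ is $C/\delta$-Lipschitz. By (4), $s(u_\delta)\le\frac14$ on a set of measure at least $c_1\delta^k$. Wherever also $s(u)\ge\frac12$, we have $|u-H_\delta u|\ge|u-u_\delta|\ge\frac14$. Thus

$$c_1\delta^k\le\beta+4^p\|u-H_\delta u\|_p^p.\tag{5}$$

We also have

$$\sup_{\delta\le1}\frac{\|u-H_\delta u\|_p^p}{\delta^p}+\int_0^1\frac{\|u-H_\delta u\|_p^p}{\delta^p}\frac{d\delta}\delta\le C\|u\|_{W^{1,p}}^p\le C(1+\beta\varepsilon^{-p}).\tag{6}$$

For $p=2$, the first inequality follows from the spectral theorem. The linear map $u\mapsto\delta^{-1}(u-H_\delta u)$ is also bounded from $W^{1,\infty}$ to $L^\infty$, uniformly in $\delta$. The case $p=4$ then follows from the real interpolation identity $(W^{1,2},W^{1,\infty})_{1/2,4}=W^{1,4}$ (DeVore & Scherer, 1979, applied in charts).

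*Step 3: conclusion.* Suppose $k<p$. Taking $\delta=t\varepsilon$ with $t\le1$ in (5) and (6) gives $c_1t^k\varepsilon^k\le Ct^p\varepsilon^p+C\beta$. A small constant $t$ yields $\beta\ge c\varepsilon^k$.

Suppose $k=p$, and let $c_2$ be a small constant. If $2\beta/c_1\ge c_2\varepsilon$, the conclusion is immediate. Otherwise, (5) gives $\|u-H_\delta u\|_p^p\ge c\delta^p$ whenever $c_2\varepsilon\le\delta^p\le1$. The integral bound in (6) then gives

$$c\log\frac1{c_2\varepsilon}\le C(1+\beta\varepsilon^{-p}),$$

with $c,C$ independent of $c_2$. For small $c_2$, this implies $\beta\ge c\,\varepsilon^p\log(2/\varepsilon)$. ∎

## B BIAS LOWER BOUNDS

### B.1 Proof of Lemma 3 (Arbitrary frames)

Put $\varepsilon=h^2\wedge1$ and define

$$G(x)=\sum_iw(x,b_i)A_i,\qquad F=G\Pi,\qquad \tilde B(x)=\frac{B(x)}{\sum_jw(x,b_j)}.$$

The fields $G$ and $F$ are smooth, whatever the matrices $A_i$.

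*Step 1: tilting.* For $d_{\mathcal M}(x,x')\le\varepsilon$, set

$$g(y)=\frac{w(x',y)}{w(x,y)}=\exp\frac{\varphi(x,y)-\varphi(x',y)}{h^2}.$$

Then $\|g\|_{C^q}\le C$ and $\|d_{x'}g\|_{C^q}\le C/\varepsilon$, with norms taken in $y$. Since $\varphi(\cdot,x)$ vanishes to second order at $x$, we also have $c\le g(x)\le1$ and $|d_{x'}g(x)|\le C$. By construction,

$$\tilde B(x)G(x')=\sum_iT_i(x)g(b_i).$$

Apply (2) to this identity and to its derivative in $x'$. This gives

$$\big|\tilde B(x)F(x')-g(x)\Pi(x)\Pi(x')\big|\le Ce(x),\qquad \big|\tilde B(x)\,dF(x')\big|\le C\Big(1+\frac{e(x)}\varepsilon\Big).\tag{7}$$

Choose small constants $\eta,c_0>0$, and let $\Gamma=\{e\le\eta\}$. Suppose $x\in\Gamma$ and $d_{\mathcal M}(x,x')<c_0\varepsilon$. The first bound in (7) gives $|\tilde B(x)F(x')v|\ge c|v|$ for all $v\in\mathcal E_{x'}$. Because $m=r$, the map $F(x'):\mathcal E_{x'}\to\mathbb R^r$ is bijective, and $|F(x')^{-1}z|\le C|\tilde B(x)z|$ for all $z\in\mathbb R^r$. The second bound in (7) now gives

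$$|F(x')^{-1}dF(x')|\le C\big(1+e(x)/\varepsilon\big).\tag{8}$$

*Step 2: removing the conditioning.* Where $F$ is invertible, write it as an $r\times r$ matrix in a smooth local orthonormal frame. Let $F=UD$ be its polar decomposition. Along a fixed direction, put $X=F^{-1}dF$ and $Y=U^\top dU$. Then $Y$ is skew and $DX=YD+dD$. Subtracting the transpose gives

$$YD+DY=DX-X^\top D.$$

In an eigenbasis of $D$, with eigenvalues $t_i>0$, this reads

$$Y_{ij}=\frac{t_iX_{ij}-t_jX_{ji}}{t_i+t_j}.$$

Hence $|Y|\le2|X|$, regardless of the condition number of $F$. The local frames of a fixed finite atlas contribute only bounded terms. The isometric polar factor $U$, viewed as an $r\times N$ matrix, therefore satisfies $|dU|\le C(1+|F^{-1}dF|)$.

*Step 3: cutting off.* Let $\chi=\big(1-2\operatorname{dist}(\cdot,\Gamma)/(c_0\varepsilon)\big)_+$ and $u=\chi U$, extended by zero. If $\Gamma$ is empty, let $u=0$. By (8), $u$ is $C/\varepsilon$-Lipschitz.

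On $\Gamma$ we have $s(u)=1$ and $d\chi=0$ almost everywhere. There, (8) with $x'=x$ gives $|du|\le C(1+e/\varepsilon)$. The same bound holds off $\Gamma$, because $e>\eta$ there. Consequently

$$\mu\{s(u)<\tfrac12\}\le\mathcal B/\eta^2,\qquad \int|du|^2d\mu\le C(1+\mathcal B\varepsilon^{-2}).$$

Lemma 2 applies with $p=2$ and any $\beta>\mathcal B/\eta^2$. ∎

### B.2 Proof of Lemma 4 (Orthonormal encodings)

Take the trace in (2) with $g=1$. Since $|A_i|^2=|A(x)|^2=r$, this gives

$$\tfrac12\sum_iW_i(x)|A_i-A(x)|^2=r-\operatorname{tr}\sum_iT_i(x)\le Ce(x).\tag{9}$$

Let $\varepsilon=(h\wedge1)/2\ge h_n$. Regularity gives $\sum_jw(x,b_j)\le Cn\varepsilon^d$; for Gaussian weights, sum over dyadic shells. Hence $W_i(x)\ge c/(n\varepsilon^d)$ whenever $d_{\mathcal M}(x,b_i)\le2\varepsilon$.

Let $W_i'(x)$ be the weights proportional to $(2\varepsilon-d_{\mathcal M}(x,b_i))_+$ that sum to one. Their normalizer is at least $cn\varepsilon^{d+1}$, and at most $Cn\varepsilon^d$ of them are nonzero. So they are Lipschitz, and

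$$W_i'+\varepsilon|dW_i'|\le CW_i\quad\text{almost everywhere.}$$

Put $u=(\sum_iW_i'A_i)\Pi$. Using $\sum_idW_i'=0$, Cauchy–Schwarz and (9), we obtain

$$|u-A|\le C\sqrt e,\qquad |du|\le C\big(1+\sqrt e/\varepsilon\big).$$

The first bound gives $\mu\{s(u)<\frac12\}\le C\mathcal B$. The second gives $\int|du|^4d\mu\le C(1+\mathcal B\varepsilon^{-4})$. Apply Lemma 2 with $p=4$. ∎

## C VARIANCE AND THE LOWER RATES

### C.1 Proof of Lemma 5 (Variance)

The Hessian of $\varphi(\cdot,y)$ at $y$ is positive definite. Differentiating $\nabla_x\varphi(x,y)|_{y=x}=0$ along the diagonal shows that the mixed Hessian is invertible there. We can therefore fix a small ball $O$ such that

$$|\nabla_x\varphi(x,y)-\nabla_x\varphi(x,y')|\ge c\,d_{\mathcal M}(y,y')\qquad(x,y,y'\in O).\tag{10}$$

For disc weights, any small ball will do. Fix a smooth section $f$ supported in $O$, with $|f|\le1$ everywhere and $|f|=1$ on a smaller ball $O'$. Put

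$$a_i=A_if(b_i),\qquad \|z\|_x=\sum_iW_i(x)|\langle z,a_i\rangle|.$$

If $\mathcal B$ is small enough, then $|\Lambda_xf|\le\frac12$ on at least three quarters of $O'$. At such a point, $z=B(x)^\top f(x)$ satisfies

$$\|z\|_x\ge\tfrac12,\qquad W_i(x)|\langle z,a_i\rangle|\le|T_i(x)|.\tag{11}$$

We claim that, for $x$ in at least half of $O'$, (11) holds and half of the sum $\|z\|_x$ comes from design points in at most $m$ balls of radius $Ch$. Cauchy–Schwarz then gives $\sum_i|T_i(x)|^2\ge1/(16m\,\mathcal N(Ch))$, which proves the lemma. The claim is immediate for disc weights, so assume the weights are Gaussian.

*Step 1: volume sampling.* Replace $\mathbb R^m$ by the span of the $a_i$, whose dimension $\ell$ lies in $[1,m]$, and project $z$ onto this span. For a tuple $I=(i_1,\dots,i_\ell)$, let $a_I$ be the matrix with columns $a_{i_j}$. Draw $I$ with probability proportional to its term in

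$$\Theta(x)=\sum_I|\det a_I|\prod_{j=1}^\ell w(x,b_{i_j}).$$

Put $X_I=\sum_j\nabla_x\varphi(x,b_{i_j})$, and let $\operatorname{Var}$ denote the trace of the covariance. Direct differentiation gives

$$\Delta\log\Theta=h^{-4}\operatorname{Var}X_I-h^{-2}\,\mathbb E\sum_j\Delta_x\varphi(x,b_{i_j}).$$

The left side integrates to zero over $\mathcal M$, so $\int\operatorname{Var}X_I\,d\mu\le Ch^2$. Thus, on at least half of $O'$, both (11) and $\operatorname{Var}X_I\le Ch^2$ hold. Fix such an $x$.

*Step 2: a localized basis.* Let $z_1,\dots,z_\ell$ be the basis dual to $a_{i_1},\dots,a_{i_\ell}$. By Cramer's rule, replacing $i_j$ with $i$ multiplies $\det a_I$ by $\langle z_j,a_i\rangle$. The conditional law of $i_j$ given the other indices is therefore

$$\nu_j(i)=W_i(x)|\langle z_j,a_i\rangle|\big/\|z_j\|_x.$$

It is supported on design points in $O$. The law of total variance and (10) give

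$$\mathbb E\sum_{i,i'}\nu_j(i)\nu_j(i')\,d_{\mathcal M}(b_i,b_{i'})^2\le Ch^2.\tag{12}$$

Cramer's rule also gives

$$|\det a_I|\,\|z_j\|_x=\sum_iW_i(x)\,|\det a_{I[i_j\to i]}|,$$

and the right side does not depend on $i_j$. Summing separately over $i_j$ and over the remaining indices, we obtain

$$\mathbb E\big[\,|\langle z,a_{i_j}\rangle|\,\|z_j\|_x\big]\le\|z\|_x.\tag{13}$$

Sum (12) and (13) over $j$ and apply Markov's inequality to each. There is a tuple for which every double sum in (12) is at most $Ch^2$ and

$$\sum_j|\langle z,a_{i_j}\rangle|\,\|z_j\|_x\le3\ell\,\|z\|_x.$$

For this tuple, Chebyshev's inequality shows that each $\nu_j$ gives mass at least $1-1/(6\ell)$ to some ball of radius $Ch$. Since $z=\sum_j\langle z,a_{i_j}\rangle z_j$,

$$W_i(x)|\langle z,a_i\rangle|\le\sum_j|\langle z,a_{i_j}\rangle|\,\|z_j\|_x\,\nu_j(i).$$

The points outside these $\ell$ balls thus contribute at most $\|z\|_x/2$. This proves the claim. ∎

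### C.2 Lower bounds in Proposition 1 and Theorems 1 and 2

Restrict to fields $V=gv$, where $v$ is a unit section on a coordinate ball and the scalar function $g$ is supported in that ball. This is scalar $C^2$ regression in dimension $d$, whose minimax integrated squared error is at least $c\rho_n$ (Stone, 1982). This proves every lower bound of order $\rho_n$, including the one in Proposition 2.

For the remaining cases, partition $\mathcal M$ into $O(h_n^{-d})$ cells of diameter at most $h_n/2$ and measure of order $h_n^d$. Each cell has expected count of order $n^{1/(d+1)}$. By Chernoff's inequality and a union bound, the design is regular with probability tending to one. By Lemma 1, it suffices to bound $\mathcal B+\mathcal V$ from below on regular designs, uniformly in $h$, $A$ and the relevant $B$.

If $h\le2h_n$, Lemma 5 gives $\mathcal B+\mathcal V\ge cn^{-1/(d+1)}$, which is at least the order of every claimed rate. If $h\geq 1$, Lemmas 3 and 4 give $\mathcal B\ge c$. In between, Lemmas 3–5 give

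$$\mathcal B+\mathcal V\ge c\Big(\omega(h)+\frac1{nh^d}\Big),\qquad \omega(h)=\begin{cases}\omega_{k_r,2}(h^2)&\text{in Theorem 1},\\ \omega_{k_m,4}(h)&\text{in Theorem 2}.\end{cases}\tag{14}$$

If $\omega(h)=h^j$, the minimum of the right side has order $n^{-j/(d+j)}$, reached at $h=n^{-1/(d+j)}$. If $\omega(h)\asymp h^4\log(2/h)$, it has order $\rho_n^+$, reached at $h=(n\log n)^{-1/(d+4)}$. ∎

## D MATCHING CONSTRUCTIONS

Throughout, $h_n\le h\le1$ and the weights are Gaussian or disc weights. We construct estimators whose risk is at most a constant times the right side of (14), for every value of the obstruction degree. The bandwidths just listed then give the upper bounds.

### D.1 A risk bound, and the upper bound in Proposition 1

Let $\bar w(x)=\int w(x,y)\,d\mu(y)\asymp h^d$, and define

$$Sf(x)=\bar w(x)^{-1}\int w(x,y)f(y)\,d\mu(y).$$

In normal coordinates the leading part of the kernel is even, and the correction has relative order $h$. This gives the usual estimates

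$$S[d_{\mathcal M}(x,\cdot)^2](x)\le Ch^2,\qquad |Sf-f|\le Ch^2\|f\|_{C^2}.\tag{15}$$

Let $\tau(x,y):\mathcal E_y\to\mathcal E_x$ be deterministic and measurable, with $|\tau|\le Ch^{-2}$. We claim that $\hat V(x)=\sum_iW_i(x)\tau(x,b_i)y_i$ satisfies

$$\mathbb E|\hat V(x)-V(x)|^2\le C\big|S[\tau(x,\cdot)V](x)-V(x)\big|^2+\frac C{nh^d}\Big(1+S[|\tau(x,\cdot)|^2](x)\Big).\tag{16}$$

On the event $\sum_iw(x,b_i)\ge n\bar w(x)/2$, the error is at most

$$\frac2{n\bar w(x)}\Big|\sum_iw(x,b_i)\big(\tau(x,b_i)y_i-V(x)\big)\Big|.$$

The summands are i.i.d. and $w^2\le w$, so its second moment obeys (16). The complementary event has probability at most $e^{-cnh^d}$, and the conditional mean squared error on it is at most $Ch^{-4}$. Since $h^{-1}\le nh^d$, it contributes at most $C/(nh^d)$. This proves (16).

For transport, $y\mapsto P_{x\leftarrow y}V(y)$ is bounded, is uniformly $C^2$ on a ball of fixed radius about $x$, and equals $V(x)$ at $x$. By (15) and (16), the risk is at most $C(h^4+1/(nh^d))$. This completes the proof of Proposition 1. ∎

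### D.2 Orthonormal encodings: the upper bound in Theorem 2

**Lemma 6** (An encoding with controlled singularities). *Let $k=k_m$. There are a Lipschitz function $\lambda:\mathcal M\to[0,1]$ and a smooth isometric encoder $U$ on $\{\lambda>0\}$ such that*

$$\mu\{\lambda<t\}\le Ct^k\quad(0<t<1),\qquad |\nabla^jU|\le C\lambda^{-j}\quad(j=1,2).$$

*Proof.* A continuous injective encoder over a subcomplex can be approximated there by a smooth matrix field, whose polar factor is isometric. If $k=\infty$, this gives $U$ with $\lambda=1$. Otherwise it gives a Lipschitz isometric encoder $U_0$ over $\mathcal M^{(k-1)}$.

In the barycentric subdivision, write $x=\sum_\alpha\lambda_\alpha(x)b_\alpha$, where $b_\alpha$ is the barycentre of the simplex $\alpha$. Put

$$\lambda=\sum_{\dim\alpha<k}\lambda_\alpha,\qquad x_t=(1-t)x+\frac t{\lambda(x)}\sum_{\dim\alpha<k}\lambda_\alpha(x)b_\alpha.$$

In each top simplex of the subdivision, $\lambda$ is a sum of $k\le d$ barycentric coordinates. This gives the volume bound. The path $x_t$ runs at bounded speed from $x$ to $\mathcal M^{(k-1)}$, and $x\mapsto x_t$ has local Lipschitz constant at most $C/\lambda(x)$.

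Fix an integer $J$ so large that $\|\Pi(x_t)-\Pi(x_{t+1/J})\|_{\rm op}\le\frac12$ for all $x$ and $t$. The matrix

$$U_0(x_1)\,\Pi(x_{1-1/J})\cdots\Pi(x_{1/J})\,\Pi(x)$$

has $r$-th singular value at least $2^{-J}$. Its polar factor $U_1$ is therefore locally Lipschitz, with $|dU_1|\le C/\lambda$.

Finally, take a Whitney partition of unity $(\chi_j)$ on $\{\lambda>0\}$, subordinate to balls with centres $p_j$ and radii $c\lambda(p_j)$. It has bounded overlap, and its derivatives of order $i$ are $O(\lambda^{-i})$. For small $c$, the field $\sum_j\chi_jU_1(p_j)\Pi$ is within $\frac12$ of $U_1$. Its polar factor is the required $U$. ∎

Extend $U$ measurably and isometrically over the null set $\{\lambda=0\}$. Fix $x$ with $\lambda(x)>0$, and multiply $UV$ by a smooth cutoff at scale $c\lambda(x)$ about $x$. The result has $C^2$ norm at most $C\lambda(x)^{-2}$. It differs from $UV$ at $y$ by at most $Cd_{\mathcal M}(x,y)^2/\lambda(x)^2$. By (15),

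$$|U^\top S(UV)-V|\le C\min(1,h/\lambda)^2.$$

On any probability space, a bound $\Pr(\lambda<t)\le Ct^k$ implies, by integrating tails,

$$\mathbb E\min(1,\varepsilon/\lambda)^p\le C\,\omega_{k,p}(\varepsilon).\tag{17}$$

With $A=U$, (16) and (17) bound the risk by $C\big(\omega_{k_m,4}(h)+1/(nh^d)\big)$. This completes the proof of Theorem 2. ∎

### D.3 General frames: the upper bounds in Theorem 1 and Proposition 2

**The case $k_r\ge3$.** Here $k_r\ge4$. Take $A=U$ from Lemma 6. For all $y$ we have $|U(y)-U(x)|\le Cd_{\mathcal M}(x,y)/\lambda(x)$. Hence $|SU-U|\le\frac12$ wherever $\lambda\ge C_1h$, for a large constant $C_1$.

On that set, let $B(x)$ be the inverse of $(SU)(x):\mathcal E_x\to\mathbb R^r$. Elsewhere let $B=0$. Then $|B|\le C$, and on that set

$$B\,S(UV)-V=BU(SV-V)+B\,S\big[(U-U(x))(V-V(x))\big]=O(h^2/\lambda).$$

Since $k_r>2$, the function $\lambda^{-2}$ is integrable. The discarded set has measure at most $Ch^4$. By (16), the risk is at most $C(h^4+1/(nh^d))$.

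**Smooth encoders that lose rank.** In the remaining cases we use an encoder with $\|A\|_{C^2}\le C$. Where $s(A)\ge h^2$, let $B$ be its Moore–Penrose left inverse. Elsewhere let $B=0$. By (15), the bias is at most $C\min(1,h^2/s(A))$. Where $B(x)\neq0$,

$$|B(x)A(y)|\le C\big(1+d_{\mathcal M}(x,y)/s(A(x))\big).$$

Put $Q=\int\min(1,h^2/s(A))^2d\mu$. Then (16) gives

$$R(\hat V)\le C\Big(Q+\frac{1+Q/h^2}{nh^d}\Big).\tag{18}$$

We have $\omega_{k,2}(h^2)\le Ch^2$ for every $k\geq1$. It therefore suffices to find encoders with $Q\le C\omega_{k,2}(h^2)$ for the appropriate $k$.

*Any bundle, with $k=m-r+1$.* Let $A=X\Pi$, where $X$ is a standard Gaussian $m\times N$ matrix. On each fibre, $A$ is a standard Gaussian $m\times r$ matrix. Its smallest singular value is at least $r^{-1/2}$ times the smallest distance from one column to the span of the others. Each such distance has the $\chi_{m-r+1}$ distribution, so

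$$\Pr\big(s(A(x))<t\big)\le Ct^{m-r+1}.$$

By (17), Fubini's theorem and Markov's inequality, some $X$ with $|X|\le C$ has $Q\le C\omega_{m-r+1,2}(h^2)$. Taking $m=r$ proves the case $k_r=1$ of Theorem 1. Taking $m=r+1$ and $m=r+2$ proves Proposition 2.

*The case $k_r=2$.* Here $\mathcal E$ is orientable and $r\ge2$. Let the first $r-1$ rows of $A$ be those of $X\Pi$, where $X$ is a standard Gaussian $(r-1)\times N$ matrix. Let the last row be their cross product in the oriented fibre. This row is smooth and orthogonal to the others, and its length $D(x)$ is the volume they span. Thus $s(A)\ge cD$ when $|X|\le C$.

By Gram–Schmidt, $D(x)$ is distributed as a product of independent variables $\chi_2\chi_3\cdots\chi_r$. Therefore

$$\Pr\big(D(x)<t\big)\le\frac{t^2}2\prod_{j=3}^r\mathbb E\chi_j^{-2}\le Ct^2.$$

As before, some $X$ with $|X|\le C$ has $Q\le C\omega_{2,2}(h^2)$. By (18), this completes the proof of Theorem 1. ∎

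For the encoder on $S^2$ in Section 5, $s(A)$ is the cosine of latitude, so $\mu\{s(A)<t\}\le t^2$. Its rate optimality follows directly from (17), (18) and Theorem 1.
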